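# Tractable Max-Stable Likelihoods on Cyclic Graphs via Ensembles of Walks of Pairwise Copulas

Claude

*Autonomous unpublished manuscript*

***Abstract*—Max-stable laws are the limit models for spatial block maxima, but their density is a sum over all partitions of the sites. Ensembles of trees of pairwise copulas avoid this sum by giving up max-stability. We show that max-stability can be kept. From tail-dependent pairwise extreme-value copulas with densities, placed on the edges of any connected graph, we construct a max-stable law with a positive density and tail dependence between all $P$ sites. Its sum over partitions collapses to a sum over bipartite matchings. Suppose that its source rates are bounded above and below, its hazard rates are bounded, and its edge densities admit fast polynomial approximation, as Gumbel copulas do. Then a randomized polynomial-time algorithm approximates the full likelihood to any relative accuracy, with missing and censored sites allowed. On lattices, for data obeying a sparsity condition that model samples satisfy with high probability, all unobserved values can be drawn jointly in expected time $P(\log P)^{O(1)}$, within total variation distance $1/P$ of their conditional law. As in Gaussian graphical models, the graph is the zero pattern of the inverse of a matrix of bivariate quantities.**

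***Index Terms*—Spatial extremes, max-stable distributions, pairwise copulas, cyclic graphs, full likelihood, matchings, imputation, tail dependence.**

## I. Introduction

Floods, storms and heat waves strike many places at once, so their risk depends on the joint law of extremes over a region. For block maxima, the limiting joint laws are max-stable. Their density has one term for every partition of the $P$ sites, and direct evaluation stops at about a dozen sites [1].

One response is to replace the likelihood by a composite likelihood [2] or a Vecchia approximation [3]. Another is to simulate the partition with a Gibbs sampler [4], [5], without a bound on its mixing time. Efficient exact methods are known for special families. The logistic and nested logistic likelihoods obey recursions [6], [7], but these models have no spatial geometry. Max-linear models can be sampled conditionally [8], but they generally have no density. Multiplying bivariate distribution functions along edges [9] preserves max-stability, but leaves nonadjacent sites independent.

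Graphical models are the usual route to high dimensions. However, for max-stable laws with a positive continuous density, conditional independence implies independence [10]. Extremal graphical models [11], [12] therefore put the graph on the exponent measure, which leaves the sum over partitions in place. Yu, Uy and Dauwels [13] instead give up max-stability. Their ensemble-of-trees of pairwise copulas (ETPC) averages Markov trees over all spanning trees of a lattice. It retains tail dependence and admits cheap stochastic gradients for learning and imputation. They leave open the construction of cyclic models from non-Gaussian pairwise copulas, together with simulation and return levels.

In this paper, we construct a model on arbitrary cyclic graphs that is both max-stable and provably tractable. In the *ensemble of walks of pairwise copulas* (EWPC), each extreme event performs a random walk on the graph and weakens at every step, by an amount that the copula on the traversed edge prescribes. Our results are as follows.

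1. The likelihood is a weighted count of bipartite matchings (Theorem 2). Under the boundedness and smoothness conditions of Assumption 1, it has a randomized polynomial-time approximation scheme on every graph (Theorem 3).
2. The bivariate laws determine the model through a matrix inverse. For bounded models with standard margins, linear programming estimates all edge strengths to any fixed accuracy from $O(\log P)$ samples (Theorem 4).
3. Under Assumption 1, on lattices and for data whose very large values are sparse, joint imputation takes nearly linear time (Theorem 5).
4. Regional maxima have closed-form laws, and all pairs of sites are tail dependent (Proposition 1).

To our knowledge, no published family of max-stable laws on general cyclic graphs combines a density, edge-specific parameters and dependence between all sites with such a guarantee for its likelihood. The graph describes how events move, and we make no claim of conditional independence. As in the ETPC model, the edge copulas are building blocks and in general differ from the bivariate margins.

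Several ingredients are borrowed. The decomposition according to which event produces which maximum is due to [8], [14]. Poisson ensembles of Markov paths, and their links to capacities and permanents, are familiar from [15], [16]. We use the permanent algorithm of [17], the sampling reduction of [18], and the recursion and correlation decay method for matchings [19], [20]. Sampling from spatial mixing is also an established technique [21]. The central new observation is that a falling level orders the maxima of each event. The matching expansion therefore contains no cycles, even when the graph does.

The paper is organized as follows. Section II reviews max-stable laws and matchings, and Section III defines the model. Sections IV, V and VI treat the likelihood, learning, and inference on lattices. Section VII gives the tail properties, and Section VIII concludes. The longer proofs are in the appendices.

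## II. Max-Stable Laws and Matchings

We work on the Gumbel scale. A vector $\boldsymbol Z$ is max-stable if the componentwise maximum of $n$ independent copies has the law of $\boldsymbol Z+\log n$. Write its distribution function as $e^{-V(\boldsymbol z)}$. When $V$ is smooth enough, the density is

$$e^{-V(\boldsymbol z)}\sum_{\pi}\prod_{A\in\pi}\big(-\partial_AV(\boldsymbol z)\big),\tag{1}$$

where $\pi$ ranges over all partitions of the sites and $\partial_A$ differentiates once in each $z_i$, $i\in A$.

Given a finite set $O$, form a bipartite graph with a left vertex $i^+$ and a right vertex $i^-$ for each $i\in O$. Give the edge $(i^+,j^-)$ an *activity* $w_{ij}\ge0$. A matching $m$ is a set of pairs $(i,j)$ in which no first coordinate and no second coordinate is repeated. Define

$$\Xi(w)=\sum_m\prod_{(i,j)\in m}w_{ij},\qquad \nu_w(m)=\frac1{\Xi(w)}\prod_{(i,j)\in m}w_{ij}.\tag{2}$$

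*Theorem 1 ([17], [18]):* For rational activities, a randomized algorithm estimates $\log\Xi(w)$ within $\varepsilon$, with probability at least $3/4$, in time polynomial in the input length and $1/\varepsilon$. A matching can be drawn within total variation distance $\delta$ of $\nu_w$ in time polynomial in the input length and $\log(1/\delta)$.

The result in [17] is stated for permanents of nonnegative matrices. To obtain the form above, let $n=|O|$ and border $w$ with $n-k$ rows and columns of ones, with zeros in the corner block. The permanent of this matrix is $((n-k)!)^2$ times the $k$-edge part of $\Xi(w)$. The sampler follows from the self-reduction in [18], since deleting an edge or a vertex gives another instance.

*Lemma 1:* Both $|\log\Xi(w)-\log\Xi(w')|$ and the total variation distance between $\nu_w$ and $\nu_{w'}$ are at most $\|w-w'\|_1=\sum_{i,j}|w_{ij}-w'_{ij}|$.

*Proof:* The derivative $\partial\Xi/\partial w_{ij}$ sums over matchings that avoid $i^+$ and $j^-$, so it lies in $[0,\Xi]$. This proves the first claim. With $w''=\min(w,w')$, it also gives $\nu_w\ge e^{-\|w-w''\|_1}\nu_{w''}$. Thus $\nu_w$ is within $\|w-w''\|_1$ of $\nu_{w''}$. Add the corresponding bound for $w'$. ∎

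## III. Ensemble of Walks of Pairwise Copulas

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $P\ge2$ sites.

### A. From Copulas to Drops

Put a bivariate extreme-value copula on each edge $\{i,j\}$, and consider its exponent measure on the standard Gumbel scale. On $\{y_i>y_j\}$, homogeneity makes this measure the product of $c_{ij}e^{-y_i}dy_i$ and a probability law for the *drop* $y_i-y_j\in(0,\infty]$. We assume that the diagonal has no mass and that the drop has a nonzero density $g_{ij}$ on $(0,\infty)$. An atom at infinity is allowed.

For the Gumbel copula with parameter $\vartheta>1$ and the Hüsler–Reiss copula with variogram $\sigma^2$, the probability that the drop exceeds $x$ is, respectively,

$$\Big(\frac{1+e^{\vartheta x}}2\Big)^{1/\vartheta-1}\qquad\text{and}\qquad\frac{\Phi(\sigma/2-x/\sigma)}{\Phi(\sigma/2)},$$

where $\Phi$ is the standard normal distribution function. Given symmetric edge weights $\beta_{ij}>0$ and stopping weights $\kappa_i\ge0$, set

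$$p_{ij}(x)=\frac{\beta_{ij}\,g_{ij}(x)}{\kappa_i+\sum_k\beta_{ik}},\qquad S_i(x)=1-\sum_j\int_0^xp_{ij}(t)\,dt.\tag{3}$$

We put $p_{ij}(x)=0$ for $x\le0$ and for nonadjacent sites. The results apply to any densities $p_{ij}$ that are nonzero exactly on the edges and satisfy $\sum_j\int p_{ij}\le1$.

### B. From Trees to Walks

A *walk* is a Markov chain of *visits* $(X_n,Y_n)$, each consisting of a site and a level. From $(i,y)$ it moves to $(j,y-x)$ with density $p_{ij}(x)$, and it stops with the remaining probability.

*Definition 1:* Fix source rates $\alpha_i>0$. Start independent walks from the points of a Poisson process on $\mathcal V\times\mathbb R$ with intensity $\alpha_ie^{-y}dy$ at site $i$. The EWPC model is the law of $\boldsymbol Z$, where $Z_i$ is the highest level at which any walk visits $i$.

Superposing $n$ copies of the Poisson process has the same effect as raising all levels by $\log n$. Hence $\boldsymbol Z$ is max-stable. If $P=2$, $\kappa=0$ and $\boldsymbol\alpha=(c_{12},c_{21})$, its copula is exactly the given one.

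The model contains an ensemble of trees. If walks never stop, the edges by which one walk first enters each site form a spanning tree. By the Aldous–Broder theorem [22], [23], this tree has probability proportional to the product of its weights $\beta_{ij}$. That is the tree prior of [24] used by the ETPC model.

For a walk started at $i$, let $\tau_j$ be the total drop until its first visit to $j$. Here $\tau_i=0$, and $\tau_j=\infty$ if there is no such visit. For $s>0$, define

$$M_{ij}(s)=\int_0^\infty e^{-sx}p_{ij}(x)\,dx,\qquad G(s)=(I-M(s))^{-1},\qquad H_{ij}(s)=E_i[e^{-s\tau_j}].\tag{4}$$

We omit $s$ when $s=1$, and call $M_{ij}$ the *edge strength*. The row sums of $M(s)$ are below one, so $G(s)=\sum_nM(s)^n$.

Regard $\boldsymbol\alpha$ as a row vector. Visits to $j$ have intensity $(\boldsymbol\alpha G)_je^{-y}dy$, so only finitely many lie above any level. First visits to $j$ have intensity $\theta_je^{-y}dy$, where $\boldsymbol\theta=\boldsymbol\alpha H$. Thus $\Pr(Z_j\le y)=\exp(-\theta_je^{-y})$.

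An observation $x_j$ with fitted marginal distribution $F_j$ corresponds to $z_j=\log\theta_j-\log(-\log F_j(x_j))$. We state all results on this scale. The model is called *balanced* if every $\theta_j=1$.

## IV. Likelihood of the EWPC Model

Let $O$ be the set of observed sites, with values $z_j$. At every other site we know only that $Z_k\le z_k$. The site is *censored* if $z_k<\infty$ and *missing* if $z_k=\infty$. The likelihood $f(\boldsymbol z)$ is the density of $\boldsymbol Z_O$ jointly with these inequalities.

### A. From Partitions to Matchings

Call a visit $(k,y)$ *low* if $y<z_k$. For $z_j<\infty$, the density of travelling from $(k,y)$ to $(j,z_j)$ through low visits is

$$h_j(k,y)=\sum_{n\ge1}\ \sum_{k_1,\dots,k_{n-1}}\int\prod_{t=1}^np_{k_{t-1}k_t}(y_{t-1}-y_t)\prod_{t=1}^{n-1}\mathbf 1\{y_t<z_{k_t}\}\,dy_t,\tag{5}$$

where $(k_0,y_0)=(k,y)$ and $(k_n,y_n)=(j,z_j)$. For sites that are not missing, define

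$$\begin{aligned}a_j&=\alpha_je^{-z_j}+\sum_k\int_{y<z_k}\alpha_ke^{-y}h_j(k,y)\,dy,\\ K_{ij}&=h_j(i,z_i),\\ b_i&=\Pr\big(\text{all later visits of a walk started at }(i,z_i)\text{ are low}\big).\end{aligned}\tag{6}$$

We call the visit that attains $Z_j$, $j\in O$, a *record*. The three weights are the masses of three kinds of *segment*: from the start of a walk to its first record, between successive records, and after its last record. Normalizing each measure gives the law of that segment. The weights $a_j$ and $b_i$ may depend on all of $\boldsymbol z$.

*Theorem 2:* For every EWPC model,

$$V(\boldsymbol z)=\sum_{j:\,z_j<\infty}a_jb_j,\tag{7}$$

and a version of the likelihood is

$$f(\boldsymbol z)=e^{-V(\boldsymbol z)}\sum_m\ \prod_{(i,j)\in m}K_{ij}\prod_{j^-\text{ unmatched}}a_j\prod_{i^+\text{ unmatched}}b_i,\tag{8}$$

where $m$ ranges over the matchings on $O$.

Given the data, the pairs of successive records form a matching with probability proportional to its term in (8). Given also this matching, the segments are independent and have the laws above. The remaining walks form an independent copy of the original Poisson process, restricted to walks whose visits are all low.

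*Proof:* See Appendix A. ∎

Suppose that $S_i(x)>0$ for all $i$ and $x$, as in both examples of Section III-A and under Assumption 1 below. Then every $b_i>0$ and the density is positive everywhere. Our statements that the density is positive refer to this case. Equation (8) becomes

$$\log f(\boldsymbol z)=-V(\boldsymbol z)+\sum_{j\in O}\log(a_jb_j)+\log\Xi(w),\qquad w_{ij}=\frac{K_{ij}}{b_ia_j},\tag{9}$$

and the matching has law $\nu_w$.

### B. Polynomial-Time Evaluation

*Assumption 1:* For some $B\ge2$:

- (a) $1/B\le\alpha_i\le B$ for all $i$;
- (b) $\sum_jp_{ij}(x)\le B\,S_i(x)$ for all $i$ and $x>0$;
- (c) given $L\ge1$, a rational polynomial within $e^{-L}$ of $p_{ij}$ on $(0,L]$ can be computed in time $(BL)^{O(1)}$.

Condition (b) bounds the hazard rate of the next step. Gumbel copulas have hazard rate at most $\vartheta-1$. Any bounded densities, including Hüsler–Reiss densities, satisfy (b) if the stopping probabilities are bounded below. Both families are analytic and bounded in a strip around the real axis, so Chebyshev interpolation gives (c).

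For computation, the data and source rates are rational, and we count bit operations. When drawing continuous random variables, we instead count real arithmetic, exponentials, logarithms and uniform draws as single steps. Let $\zeta$ be the largest finite $|z_j|$, or zero if there is none, and let $z_{\min}=\min_jz_j$.

*Lemma 2:* Under Assumption 1, $K_{ij}\le B$, and

$$\frac{e^{-z_j}}B\le a_j\le2PB^2e^\zeta,\qquad e^{-2B\zeta}\le b_i\le1,\qquad w_{ij}\le B^2e^{z_j+B(z_j-z_{\min})}.\tag{10}$$

Let $L\ge2+\zeta+\log(PB)$ be an integer and let $r=\lceil20BL\rceil$. Then $K_{ij}\le e^{-L}$ when $i$ and $j$ are more than $r$ steps apart. Each weight in (6) can be computed within $e^{-L}$ from the ball of radius $r$ around its site, in time polynomial in $B$, $L$ and the input length of that ball. In expected time of the same form, a segment of weight $W>0$ can be drawn, down to level $-L$, with total variation error at most $2e^{-L}/W$.

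*Proof:* See Appendix B. ∎

*Theorem 3:* Let Assumption 1 hold on an arbitrary graph. For any data, any pattern of missing and censored sites, and $0<\varepsilon<1$, a randomized algorithm estimates $\log f(\boldsymbol z)$ within $\varepsilon$ with probability at least $3/4$. Its running time is polynomial in the input length, $B$, $\zeta$ and $1/\varepsilon$.

*Proof:* By (10), the derivatives of $V$, $\sum_j\log(a_jb_j)$ and each $w_{ij}$ with respect to the weights are at most $(PB)^{O(1)}e^{O(B\zeta)}$ in absolute value. Apply Lemma 2 with $L$ a sufficiently large multiple of $B\zeta+\log(PB/\varepsilon)$. This gives the first two terms of (9) within $\varepsilon/3$ in total, and nonnegative rational activities $\tilde w$ with $\|\tilde w-w\|_1\le\varepsilon/3$. Estimate $\log\Xi(\tilde w)$ within $\varepsilon/3$ by Theorem 1, and apply Lemma 1. ∎

The error $\varepsilon$ applies to the whole log-likelihood, so the density itself is obtained within a factor $e^{\pm\varepsilon}$. Every value of the joint conditional distribution function of the missing sites is a ratio of two censored likelihoods. It can therefore be approximated in the same way.

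## V. Learning the EWPC Model

The ETPC weights are fitted by nonconvex optimization. For the EWPC model, the inverse of $H$ plays the role of a Gaussian precision matrix.

*Theorem 4:*

(a) In every EWPC model, the law of $(Z_i,Z_j)$ determines $H_{ij}(s)$ for all $s>0$. With $Q(s)=H(s)^{-1}$,

$$M_{ij}(s)=-\frac{Q_{ij}(s)}{Q_{ii}(s)}\quad(i\ne j),\qquad\boldsymbol\alpha=\boldsymbol\theta\,Q(1).\tag{11}$$

Hence the bivariate laws of $\boldsymbol Z$ determine the source rates and all edge densities. For $i\ne j$, $Q_{ij}(s)=0$ exactly when $\{i,j\}\notin\mathcal E$.

(b) Let the model be balanced and satisfy Assumption 1(a) and (b), with $B$ known. For $0<\varepsilon<1$, a linear program based on $N=O(B^6\varepsilon^{-2}\log P)$ independent samples of $\boldsymbol Z$ estimates all $M_{ij}$ within $\varepsilon$, with probability at least $1-1/P$. If all edge strengths exceed $2\varepsilon$, thresholding at $\varepsilon$ then recovers the graph.

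*Proof:* See Appendix C. ∎

Part (b) needs no bound on the degrees. Its linear program is a variant of the precision matrix estimator of Cai, Liu and Luo [25].

## VI. Inference in Nearly Linear Time

We now fix $B$ and $d\ge1$, and suppose that every ball of radius $t\ge1$ contains at most $Bt^d$ sites. This covers planar and space-time lattices. Inputs have $O(\log P)$ digits each. Write $\ell=\log P$ and $c=2d+2$. Call an observed site *high* if $z_j>c\log\ell$.

*Definition 2:* The data are *regular* if both of the following hold:

- all finite $z_j$ lie in $[-c\log\ell,\ c\ell]$;
- every sequence of distinct high sites, with successive terms at distance at most $\ell^2$, has at most $\ell^c$ terms.

*Theorem 5:* Suppose that Assumption 1 and the growth condition hold, the data are regular, and $P$ exceeds a constant.

(a) All unobserved values can be drawn jointly, within total variation distance $1/P$ of their conditional law, in expected time $P(\log P)^{O(1)}$.

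(b) For $\eta\ge1/P$, the log-likelihood can be estimated within $\eta$, with probability at least $3/4$, in time $(P+P^2/\eta^2)(\log P)^{O(1)}$.

The constants depend only on $B$, $d$ and the constants in Assumption 1(c).

*Proof:* See Appendix D. ∎

In particular, nearly linear time gives the log-likelihood within $P^{-1/2}$ per site. Declaring all sites missing gives unconditional simulation. No weak dependence condition is needed, because $B$ may be any constant.

Regularity is typical, even when the data come from parameters other than those being evaluated.

*Lemma 3:* Fix $A\ge0$. Draw $\boldsymbol Z$ from any EWPC model satisfying the growth condition and Assumption 1(a) and (b). For large $P$, with probability at least $1-1/P$, the following holds for all $O$: every $\boldsymbol z$ with $|z_j-Z_j|\le A$ on $O$ and $z_j=\infty$ elsewhere is regular.

*Proof:* See Appendix E. ∎

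## VII. Tail Properties

Let $\lambda_{ij}$ be the upper tail dependence coefficient of $(Z_i,Z_j)$. For the ETPC model, [13] gives a determinantal lower bound on this coefficient. Here exact formulas are available.

*Proposition 1:*

(a) In every EWPC model, for every nonempty set $A$ of sites,

$$\Pr\Big(\max_{j\in A}Z_j\le y\Big)=\exp\big(-e^{-y}\,\boldsymbol\theta_A(H_{AA})^{-1}\mathbf 1\big).\tag{12}$$

(b) For $i\ne j$, we have $\lambda_{ij}\ge\min(H_{ij},H_{ji})>0$. In a balanced model,

$$\lambda_{ij}=\frac{H_{ij}+H_{ji}-2H_{ij}H_{ji}}{1-H_{ij}H_{ji}}.\tag{13}$$

(c) Let $R$ be a correlation matrix whose inverse has positive row sums, negative entries on the edges of $\mathcal G$, and zeros at all other off-diagonal positions. Then some balanced EWPC model on $\mathcal G$ has $H=R$, and hence $\lambda_{ij}=2R_{ij}/(1+R_{ij})$ for all pairs.

*Proof:* See Appendix C. ∎

Inverting (12) gives regional return levels on the Gumbel scale. Part (c) gives each such Gaussian graphical model a max-stable counterpart with the same graph.

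## VIII. Conclusion

We have constructed max-stable models from pairwise copulas on arbitrary cyclic graphs. Under Assumption 1, their full likelihood can be approximated in polynomial time. For regular data on lattices, imputation takes nearly linear time with a total variation guarantee.

The results concern this family and give no algorithm for general Brown–Resnick or Schlather fields. Each event follows a single weakening walk, and branching events would no longer lead to matchings. The exponents in our running times are large, and we have not tested the algorithms on data. Practical implementations and a comparison with the ETPC model remain to be carried out.

## Appendix A: Proof of Theorem 2

Let $\Pi$ be the Poisson process of walks and $\mu$ its intensity. Then $V(\boldsymbol z)$ is the $\mu$-measure of walks having a visit that is not low. We use the multivariate Mecke equation [26, Ch. 4]: for measurable $F\ge0$,

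$$E\sum_{\substack{\omega_1,\dots,\omega_q\in\Pi\\\text{distinct}}}F\big(\omega_1,\dots,\omega_q;\Pi\setminus\{\omega_1,\dots,\omega_q\}\big)=\int E\,F(\omega_1,\dots,\omega_q;\Pi)\,d\mu^{\otimes q}.$$

Starting levels and drops have densities, so ties between levels have probability zero. Each observed site thus has exactly one record. Group the sites of $O$ by the walk containing their record, and list each group in the order visited. This partitions $O$ into lists.

Fix such a partition, with lists $\sigma_1,\dots,\sigma_q$, and a test function $\varphi\ge0$. Consider $\varphi(\boldsymbol Z_O)$ on the event that this partition occurs and the censoring inequalities hold. Write this variable as a sum over $q$-tuples of distinct walks, and over all ways of marking, in the $t$th walk, visits to the sites of $\sigma_t$ in order. Let $\boldsymbol z_O$ be the marked levels. The summand is $\varphi(\boldsymbol z_O)$ times the indicator that every unmarked visit in $\Pi$ is low. At most one summand is nonzero.

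Apply the Mecke equation, and use Tonelli's theorem to integrate over $\boldsymbol z_O$ last. The walks outside the tuple contribute $e^{-V(\boldsymbol z)}$. For a list $(i_1,\dots,i_n)$, sum over the numbers of steps before and between the marks. By the Markov property at the marks, its contribution is

$$a_{i_1}K_{i_1i_2}\cdots K_{i_{n-1}i_n}b_{i_n}.\tag{14}$$

The joint density of the data and the lists is therefore $e^{-V(\boldsymbol z)}$ times the product of the terms (14).

The successive pairs in the lists form a matching. Conversely, view any matching as a directed graph on $O$. All in-degrees and out-degrees are at most one, so its components are paths and cycles. Since levels decrease, $K_{ij}=0$ unless $z_i>z_j$. Every cycle therefore has weight zero, and the remaining matchings correspond exactly to partitions into lists. This proves (8).

The same computation applies when $\varphi$ is multiplied by test functions of the segments and of the remaining walks. The integrand still factorizes. A Poisson process conditioned to avoid a set is its restriction to the complement, which gives the stated conditional law.

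Finally, take a walk with a visit that is not low. Outside a $\mu$-null set, $Y_n-z_{X_n}$ has a unique maximizer, at some site $j$ and with value $u>0$. All other visits are low with respect to $\boldsymbol z+u$. Marking the maximizer as above gives

$$V(\boldsymbol z)=\sum_{j:\,z_j<\infty}\int_0^\infty a_j(\boldsymbol z+u)\,b_j(\boldsymbol z+u)\,du.$$

A shift by $u$ multiplies $a_j$ by $e^{-u}$ and leaves $b_j$ unchanged. This proves (7). ∎

## Appendix B: Proof of Lemma 2

*Bounds.* Assumption 1(b) gives

$$S_k(x+x')\ge e^{-Bx'}S_k(x).\tag{15}$$

Count stopping as an infinite drop. Given the past, each drop then stochastically dominates an exponential variable of rate $B$. The number of steps made while the level falls by $x$ is thus dominated by a Poisson variable of mean $Bx$. For $x\le6L$, the probability of at least $r$ steps is at most

$$\exp\{6(e-1)BL-r\}\le e^{-9L}.\tag{16}$$

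In the $n$th term of (5), bound the last density by $BS_{k_{n-1}}$. That term is then at most $B$ times the probability of exactly $n-1$ steps above level $z_j$. Summing gives $h_j\le B$. As $h_j(k,y)=0$ for $y\le z_j$, the bounds on $K_{ij}$ and $a_j$ follow.

For a walk from $(i,z_i)$, let $U_i$ be the sum over $n\ge0$ of the laws of $(X_n,Y_n)$, each restricted to the event that visits $1,\dots,n$ are low. For any $y_*\le z_{\min}$,

$$K_{ij}=\sum_k\int_{y>z_j}U_i(k,dy)\,p_{kj}(y-z_j),\qquad b_i=\sum_k\int_{y\ge y_*}U_i(k,dy)\,S_k(y-y_*).\tag{17}$$

The second identity decomposes at the last visit at or above $y_*$. All visits below $y_*$ are low.

Take $y_*=z_{\min}$. The term $n=0$ gives $b_i\ge e^{-2B\zeta}$. By Assumption 1(b) and (15),

$$p_{kj}(y-z_j)\le Be^{B(z_j-z_{\min})}S_k(y-z_{\min}).$$

Hence $K_{ij}\le Be^{B(z_j-z_{\min})}b_i$, which completes (10).

*Truncation.* Represent $b_i$ by (17) with $y_*=-L$. Starting levels above $5L$ contribute at most $PB^2e^{-5L}\le e^{-3L}$ to $a_j$. Among the remaining segments, those with more than $r$ steps contribute at most $PB^2e^\zeta e^{-9L}\le e^{-3L}$ to any weight, by (16) and the bound on the terms of (5). This proves the claim about distant sites.

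What remains is an integral over segments with at most $r$ steps and levels in $[-L,5L]$. Apart from indicators, the integrand has at most $r+1$ factors of the forms $\alpha_ke^{-y}$, $p_{kl}(x)$ and $S_k(x)$. Each is at most $e^{2L}$. The domain, including the sums over sites, has measure $e^{O(rL)}$.

Replace each factor by a polynomial that exceeds it by between $0$ and $e^{-L'}$ on the relevant interval. Keep $p_{kl}=0$ off the edges. Such polynomials come from Assumption 1(c), integration and Taylor expansion. If $L'$ is a large enough multiple of $rL$, the integrand changes by at most $e^{-3L}$ in $L^1$. The total error is at most $3e^{-3L}\le e^{-L}$.

*Evaluation.* The modified integrals are computed by at most $r$ rounds of

$$u_{n+1}(l,y)=\mathbf 1\{y<z_l\}\sum_k\int_y^{5L}u_n(k,y')\,\tilde p_{kl}(y'-y)\,dy',$$

started from the source intensity or from the point $(i,z_i)$. Only sites in the ball occur. After the first round, each $u_n(l,\cdot)$ is piecewise polynomial, with breakpoints among the data values in the ball. Each round adds a polynomially bounded amount to the degrees and to the bit lengths of the coefficients over a common denominator. Exact evaluation therefore takes polynomial time.

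*Sampling.* Use the $u_n$ to draw the number of steps and then the visits in reverse order. Each conditional law is a finite mixture of nonnegative polynomial densities on intervals.

A nonnegative polynomial of degree $n$ is at most $(n+1)^2$ times its mean on the interval. Indeed, Legendre polynomials are bounded by one, so its $k$th Legendre coefficient is at most $2k+1$ times that mean in absolute value. Rejection from the uniform law therefore samples it in polynomial expected time.

Finally, normalization turns an $L^1$ error $e^{-L}$ in a measure of mass $W$ into a total variation error of at most $2e^{-L}/W$. With the indicators removed, the same construction draws an unconditioned walk from any level at most $5L$ down to $-L$. ∎

## Appendix C: Proofs of Theorem 4 and Proposition 1

*Theorem 4(a).* The Markov property at the first visit to $j$ gives $G_{ij}(s)=H_{ij}(s)G_{jj}(s)$. Therefore

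$$Q(s)=\operatorname{diag}(G(s))\,(I-M(s)).\tag{18}$$

Since $M_{ii}(s)=0$ and $\boldsymbol\theta=\boldsymbol\alpha H$, this proves (11).

Walks that first enter $\{i,j\}$ at $i$ do so with intensity $x_{ij}e^{-y}dy$, where $x_{ij}\ge\alpha_i>0$. Their highest level at $j$ is $y-\tau_j$, with $\tau_j$ independent of $y$. The exponent measure of $(Z_i,Z_j)$ on $\{y_i>y_j\}$ thus determines the law of $\tau_j$, and hence $H_{ij}(s)$. Uniqueness of Laplace transforms finishes the proof.

*Theorem 4(b).* In a balanced model,

$$\Pr(Z_i\le0,Z_j\le0)=e^{-x_{ij}-x_{ji}},\qquad\Pr(Z_i>Z_j)=\frac{x_{ij}}{x_{ij}+x_{ji}},\qquad x_{ij}H_{ij}+x_{ji}=1.$$

Here $1\le x_{ij}+x_{ji}\le2$ and $x_{ij}\ge1/B$. By Hoeffding's inequality, $O(\delta^{-2}\log P)$ samples estimate both probabilities within $\delta$ for all pairs, with probability at least $1-1/P$. If $B\delta$ is small enough, solving these equations gives $\hat H$ with entrywise error at most $\delta'=O(B\delta)$.

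By (15), the row sums of $M$ are at most $B/(1+B)$. Thus $1\le Q_{ii}\le1+B$, and the absolute row sums of $Q$ are at most $\rho=2(1+B)$. The column sums of $Q$ are the positive numbers $\alpha_j$, and its off-diagonal entries are nonpositive. Its absolute column sums are therefore also at most $\rho$.

By linear programming, find $\hat Q$ with absolute row sums at most $\rho$ and $\|\hat Q\hat H-I\|_{\max}\le\rho\delta'$. The matrix $Q$ is feasible. Any solution satisfies $\|\hat QH-I\|_{\max}\le2\rho\delta'$, so

$$\|\hat Q-Q\|_{\max}=\|(\hat QH-I)Q\|_{\max}\le2\rho^2\delta'=O(B^3\delta).$$

Take $\delta$ to be a small multiple of $\varepsilon/B^3$, and insert $\hat Q$ into (11).

*Proposition 1(a).* Let $x_ke^{-y}dy$ be the intensity of first entrances to $A$ at site $k$. The left side of (12) is $\exp(-e^{-y}\sum_{k\in A}x_k)$. The Markov property gives $\boldsymbol\theta_A=\boldsymbol xH_{AA}$. The matrix $H_{AA}$ is invertible because $\det H_{AA}=\det Q_{A^cA^c}/\det Q$, and $Q$ is strictly diagonally dominant by (18).

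*Proposition 1(b).* The coefficient $\lambda_{ij}$ is the $\mu$-measure of walks that visit $i$ above $\log\theta_i$ and $j$ above $\log\theta_j$. Suppose $\theta_i\ge\theta_j$. Walks that visit $i$ and later visit $j$ above $\log\theta_i$ have measure $\theta_iE_i[e^{-\log\theta_i-\tau_j}]=H_{ij}$. This proves the lower bound, which is positive by connectedness. In a balanced model, $\lambda_{ij}=2-\mathbf 1^T(H_{AA})^{-1}\mathbf 1$ for $A=\{i,j\}$, which is (13).

*Proposition 1(c).* Put $J=R^{-1}$, $M_{ij}=-J_{ij}/J_{ii}$ for $i\ne j$, and $m_i=\sum_{j\ne i}M_{ij}\in(0,1)$. Define

$$p_{ij}(x)=\frac{M_{ij}}{1-m_i}\exp\Big(-\frac{m_ix}{1-m_i}\Big),\qquad\boldsymbol\alpha=\mathbf 1^TJ.$$

These densities have total mass one at each site and edge strengths $M_{ij}$. Then $G=R\operatorname{diag}(J)$, so $H=R$ and $\boldsymbol\theta=\mathbf 1^T$. ∎

## Appendix D: Proof of Theorem 5

*Step 1: Sparse activities.* Apply Lemma 2 with $L=\lceil C\ell\rceil$ for a large constant $C$. Then $r=O(\ell)$, and balls of radius $r$ have $\ell^{O(1)}$ sites. By (10), the $a_j$ and $b_i$ are bounded above and below by fixed powers of $P$.

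In time $P\ell^{O(1)}$ we thus obtain the first two terms of (9) within $P^{-4}$, and nonnegative estimates of all activities within $P^{-7}$. The estimate is zero for pairs more than $r$ apart. Round these estimates down to multiples of $2P^{-7}$, and call the result $\tilde w$. Then

$$\|\tilde w-w\|_1\le P^{-4},\qquad\tilde w_{ij}>0\ \Rightarrow\ w_{ij}\ge P^{-7}.\tag{19}$$

By Lemma 1, we may work with the bipartite graph of positive $\tilde w_{ij}$.

Let $D_v$ be the total activity at a vertex $v$. By (10), $D_v\le P^{O(1)}$ for all $v$. If $j$ is not high, then $z_j\le c\log\ell$ and $z_j-z_{\min}\le2c\log\ell$. In that case (10) gives the much smaller bound $D_{j^-}\le D$, where $D=\ell^{O(1)}$. This holds however large the neighboring observations are.

*Step 2: Decay of correlations.* For an induced subgraph $F$, let $q_F(v)=\Xi(F-v)/\Xi(F)$ be the probability that $v$ is unmatched. Splitting according to the partner of $v$ gives the standard recursion

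$$q_F(v)=\Big(1+\sum_u\tilde w_{vu}\,q_{F-v}(u)\Big)^{-1}.\tag{20}$$

Fix a site $j$ and put $r'=\ell^{c+4}(1+D)$. Let $F'$ be the part of $F$ whose sites lie within distance $r'$ of $j$. We claim that

$$|\log q_F(v)-\log q_{F'}(v)|\le P^{-4}\tag{21}$$

for every induced subgraph $F$ and every vertex $v$ of $F$ whose site is within distance $r$ of $j$.

On $\{x_u\le0\text{ for all }u\}$, the gradient of $\log(1+\sum_u\tilde w_{vu}e^{x_u})$ has absolute sum at most $D_v/(1+D_v)$. Suppose that all neighbors of $v$ lie in $F'$. By (20), the discrepancy in (21) is then at most $D_v/(1+D_v)$ times the largest discrepancy at a neighbor, computed in $F-v$ and $F'-v$. It is zero if $v$ has no neighbor.

Iterate, always choosing a neighbor with the largest discrepancy. Unless the bound becomes zero, this traces a self-avoiding path to a vertex with a neighbor outside $F'$. The discrepancy at that vertex is at most $\log(1+\max_uD_u)=O(\ell)$.

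The path has at least $r'/r-2$ steps. For large $P$, it therefore has at least $3r'/\ell^2$ right vertices before its end. Their sites are distinct, and successive ones are within distance $2r\le\ell^2$. By regularity, any $\lfloor\ell^c\rfloor+1$ successive ones include a site that is not high. At least $r'/\ell^{c+2}=\ell^2(1+D)$ of the contraction factors are thus at most $D/(1+D)$, and the others are at most one. The original discrepancy is $O(\ell)e^{-\ell^2}$, which proves (21).

*Step 3: Sampling the matching.* Process the right vertices in turn, and let $F$ be the graph that remains. The vertex $j^-$ is unmatched with probability $q_F(j^-)$. It is matched to $i^+$ with probability $\tilde w_{ij}\,q_F(j^-)\,q_{F-j^-}(i^+)$. By (21), replacing $F$ with $F'$ changes this law by $O(P^{-4})$ in total variation.

Draw a matching of $F'$ by Theorem 1 with error $P^{-4}$. This takes time $\ell^{O(1)}$. Keep only the outcome at $j^-$, and delete $j^-$ and its partner, if any. The exact conditional law of the rest is (2) on the remaining graph. Coupling the steps shows that the final matching is within $O(P^{-3})$ of $\nu_w$.

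*Step 4: Imputation.* Given the matching, draw its at most $2P$ segments by Lemma 2. By (10) and (19), their weights are at least a fixed negative power of $P$ that does not depend on $C$. For large $C$, each draw therefore has error at most $P^{-4}$.

Next, put $y_*=-c\log\ell-1$. Simulate the unconditioned walks that start in $(y_*,5L]$, down to level $-L$, and discard those with a visit that is not low. The expected number simulated is $O(P\ell^c)$, each with error at most $P^{-4}$. A start above $5L$ has probability at most $P^{-4}$. At each unobserved site, output the highest level among the segments and the retained walks.

Walks starting in $(y_*,y_*+1)$ are always retained, since all their visits lie below $z_{\min}$. Every site has such a start, except with probability at most $Pe^{-\ell^c/B}$. On this event, the omitted visits below $y_*$ affect no maximum. By Theorem 2, the output has the required law up to an error $P^{-3}\ell^{O(1)}\le1/P$. This proves (a).

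*Step 5: The likelihood.* Order $O$, and let $F_j$ be the bipartite graph with all right vertices before $j^-$ deleted. Telescoping gives

$$\log\Xi(\tilde w)=-\sum_{j\in O}\log q_{F_j}(j^-).$$

By (21), replacing each $F_j$ with its local part $F_j'$ costs at most $P^{-3}$ in total.

Write $1/q_{F_j'}(j^-)=1+\rho_j$, where $\rho_j\le P^{O(1)}$. Multiply the activities at $j^-$ by $e^{-U}$, with $U$ uniform on $[0,\ell^2]$, and draw a matching of $F_j'$. Let $T_j=\ell^2$ if $j^-$ is matched and $T_j=0$ otherwise. For an exact draw,

$$E[T_j]=\int_0^{\ell^2}\frac{e^{-u}\rho_j}{1+e^{-u}\rho_j}\,du=\log(1+\rho_j)-\log(1+e^{-\ell^2}\rho_j).$$

The last term is at most $P^{-4}$. Rounding to $O(\ell)$ digits and sampling by Theorem 1 add a bias of $O(\ell^2P^{-4})$, by Lemma 1.

For each $j$, average $n=\lceil4P\ell^4/\eta^2\rceil$ independent copies of $T_j$, and sum over $j$. The variance is at most $P\ell^4/(4n)\le\eta^2/16$. All deterministic errors in (9) total $O(\ell^2P^{-3})\le\eta/2$. Chebyshev's inequality proves (b), with running time $Pn\ell^{O(1)}$. ∎

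## Appendix E: Proof of Lemma 3

Each site has its own source, so $\Pr(Z_j<A-c\log\ell)\le\exp(-e^{-A}\ell^c/B)$. The probability that any walk starts above $3\ell$ is at most $BP^{-2}$. Since $c\ge4$, the first regularity condition fails with probability $O(P^{-2})$.

Put $u=c\log\ell-A$, which is positive for large $P$. Call a site a *seed* if some walk starts there above $u$. Sites are seeds independently, each with probability at most $Be^A\ell^{-c}$.

By the Poisson domination in Appendix B, the expected number of walks that start in $(u,3\ell]$ and make at least $\ell^2$ steps above $u$ is at most $PB\exp(6B\ell-\ell^2)$. Thus, except with probability $O(P^{-2})$, every high site lies within distance $\ell^2$ of a seed.

Link two sites if their distance is at most $3\ell^2$. The resulting graph has maximum degree $\Delta\le B(3\ell^2)^d$, so it has at most $P(e\Delta)^k$ connected sets of size $k$. For $k=\lceil\ell\rceil$, the probability that one of them consists entirely of seeds is at most

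$$P\big(e\Delta Be^A\ell^{-c}\big)^k=P\big(O(\ell^{-2})\big)^k\le P^{-2}.$$

Otherwise, every connected cluster of seeds has at most $\ell$ members. Take a sequence of high sites as in Definition 2, and choose a seed within distance $\ell^2$ of each term. These seeds all belong to one cluster. The sequence therefore has at most $\ell\cdot B\ell^{2d}\le\ell^c$ terms. The total failure probability is $O(P^{-2})\le1/P$. ∎
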